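# Finite Sample Confidence Regions Using Cross-Fitted Predictors: A Dichotomy Between Least Squares and Other Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual Intervals Inversion (RII), due to Guille-Escuret and Ndiaye, turns held-out predictions into a confidence region for a linear model with median-zero noise. We ask whether the held-out set can be replaced by $K$-fold or leave-one-out predictions. The count that defines the region then loses its binomial lower bound, and its threshold must be lowered by a margin. We determine the order of the smallest valid margin. For leave-one-out M-estimators in dimension $d\le n$, it is $\min(\sqrt{nd},n^{2/3})$ for the squared loss. It is $\sqrt{nd}$ for the Huber loss, the absolute loss, and every other non-quadratic loss in a broad convex class. This second order already suffices when nothing is held out. The cause is that every such loss can compute a parity. We also find the sharp order, for every $K$, for linear smoothers, monotone predictors and arbitrary predictors.

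## 1 Introduction

A confidence region for a regression parameter is most useful when its coverage holds at every sample size and under weak conditions on the noise. RII (Guille-Escuret and Ndiaye, 2024) achieves this for independent noise with median zero. It forms the interval between each test target and its prediction. It then keeps the parameters whose fitted values fall in enough of these intervals.

The predictor must not see the test targets, so the sample is split. This is costly in high dimension: with $d$ parameters, a nonempty bounded region needs at least $2d$ test points, and none of them can be used for training. The usual remedy is cross-fitting, in which each of $K$ folds is predicted from the others. Each interval still contains the true regression value with probability at least $1/2$, but these events become dependent. How far must the threshold then be lowered?

The authors of RII experiment with two predictors, least squares and Huber regression. On a held-out set they have the same guarantee. We show that under cross-fitting they behave very differently, and that least squares is the exception among convex losses. Our findings are as follows.

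- Keeping the binomial threshold can drive coverage to zero, even for least squares in a one-way layout with Gaussian noise.
- Leave-one-out least squares needs a margin of order $\min(\sqrt{nd},n^{2/3})$.
- Every non-quadratic loss in our class needs order $\sqrt{nd}$. In the worst case, leaving one out gains at most a constant factor over using in-sample fitted values. This is our main result.
- With $K$ folds and unrestricted dimension, the margin has order $\min(n^{1/2}K^{1/4},n^{2/3})$ for linear smoothers, $\min(\sqrt{nK},n^{3/4})$ for monotone predictors, and $\sqrt{nK}$ for arbitrary predictors. Huber regression alone attains the last order.

## 2 Related Work

Finite sample regression inference from signs goes back at least to Daniels (1954). Sign-Perturbed Sums (Csáji et al., 2015) avoids splitting but assumes symmetric noise. Universal inference (Wasserman et al., 2020) can be cross-fitted by averaging likelihood ratios, because it only needs an expectation. RII needs a tail bound for a count. Our dimension-dependent upper bound compares that count with regression depth (Rousseeuw and Hubert, 1999).

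The count resembles a cross-validated classification error, a subject opened by Rogers and Wagner (1978). For potential function rules, Devroye and Wagner (1979) obtained the sharp mean squared error $n^{-1/2}$, which corresponds to a margin of $n^{3/4}$. Blum et al. (1999) compared $K$-fold and hold-out estimates by convexity, and Theorem 1(a) uses that argument.

The closest work is that of Nachum et al. (2025, 2026). Through the majority vote they obtain a lower bound $\sqrt K/n$ on the mean squared error of cross-validation, and they construct rules with error of order $K/n$. These anticipate the factors $\sqrt K$ and $K$ in Theorem 2. We study quantiles, which saturate at a different scale from second moments. The preprint arXiv:2612.41595 gives a universal variance bound attained by a parity rule. It also shows that under squared error, least squares can inflate the variance linearly in $K$; our statistic depends only on signs. Fava (2026) treats cross-fold dependence asymptotically.

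Algorithms designed to defeat leave-one-out are well known (Kearns and Ron, 1999; Bian and Barber, 2023). They are close to the parity strategy in hat guessing games (Butler et al., 2008). In our main result the algorithm is prescribed, and only the inputs and the noise law may be chosen. To our knowledge, it has not been shown before that ordinary convex regression carries out the parity strategy, or that this property singles out the squared loss.

We borrow three ideas. The bound for linear smoothers rests on the noise stability argument of Peres (2004). The monotone example adapts the random formula of Talagrand (1996). For the absolute loss, our parity design uses the three-bit parity polytope familiar from linear programming decoding (Feldman et al., 2005).

## 3 Problem Setting

We observe
$$Y_i=\theta_\star^\top X_i+\varepsilon_i,\qquad i\in[n]=\{1,\dots,n\},$$
with $X_i\in\mathbb R^d$, and write $\mathbf X=(X_1,\dots,X_n)$. The inputs may be deterministic. We set $\operatorname{sgn}(x)=1$ for $x>0$ and $\operatorname{sgn}(x)=-1$ otherwise. A *fair sign* is uniform on $\{\pm1\}$.

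### 3.1 Assumptions

**Assumption 1.** Given $\mathbf X$, the variables $\varepsilon_1,\dots,\varepsilon_n$ are mutually independent.

**Assumption 2.** For every $i$, both $\mathbb P(\varepsilon_i\ge0\mid\mathbf X)$ and $\mathbb P(\varepsilon_i\le0\mid\mathbf X)$ are at least $1/2$.

For $2\le K\le n$, the *folds* are the residue classes of $[n]$ modulo $K$. Leave-one-out is the case $K=n$. A predictor is *cross-fitted* if each $\widehat Y_i$ is a measurable function of $\mathbf X$ and of the targets outside the fold of $i$. We distinguish three subclasses.

- A predictor is *monotone* if $\widehat Y_i$ is monotone in each $Y_j$, in a direction that depends only on $i$, $j$ and $\mathbf X$.
- It is a *linear smoother* if $\widehat Y_i$ is affine in the targets for fixed $\mathbf X$. Ridge, kernel ridge and nearest neighbour averages with fixed tuning are examples. Linear smoothers are monotone.
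- It is an *M-estimator* with loss $\rho$ if $\widehat Y_i=\hat\theta^\top X_i$, where $\hat\theta$ minimizes $\sum_j\rho(Y_j-\theta^\top X_j)$, summed outside the fold of $i$.

A loss is *admissible* if it is $|r|$, or if it is even, convex, continuously differentiable and $C^3$ outside a finite set, with $\psi=\rho'$ positive on $(0,\infty)$. This covers $|r|^\gamma$ for $\gamma\ge1$, $\log\cosh$, and the Huber loss with a fixed tuning constant.

The loss is *quadratic* if $\psi$ is linear. In that case we take the minimum norm solution, which gives a linear smoother. For other losses, our results hold for every measurable choice of minimizer.

### 3.2 Objectives

Let $I_i$ be the closed interval with endpoints $Y_i$ and $\widehat Y_i$. For a *margin* $t\ge0$, define
$$C(\theta)=\sum_{i=1}^n\mathbf 1\{\theta^\top X_i\in I_i\},\qquad \Theta^t=\{\theta: C(\theta)\ge n/2-t\}.$$
Given a class of predictors, let $t_\alpha$ be the infimum of the margins for which $\mathbb P(\theta_\star\in\Theta^t)\ge1-\alpha$ for all predictors in the class and all distributions satisfying Assumptions 1 and 2. With externally trained predictions, the binomial bound of RII gives $t_\alpha=O(\sqrt n)$. We seek the order of $t_\alpha$ under cross-fitting.

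## 4 Construction of Confidence Regions

We first reduce the count to a sum over independent signs, and then bound that sum. All proofs are in the appendix.

### 4.1 Reducing the Noise to Signs

A median-zero law is a mixture of two-point laws with equal weights on either side of zero. Conditioning on the two points leaves one fair sign per observation.

**Lemma 1.** The data can be realized together with independent fair signs $\sigma_1,\dots,\sigma_n$ and a sigma-field $\mathcal G$, independent of these signs and containing the information in $\mathbf X$, with two properties. Given $\mathcal G$, each $Y_i$ is a nondecreasing function of $\sigma_i$. For any predictions,
$$C(\theta_\star)\ge\frac{n-W}{2},\qquad W=\sum_{i=1}^n\sigma_if_i,\qquad f_i=\operatorname{sgn}(\widehat Y_i-\theta_\star^\top X_i).$$

Coverage can therefore fail only when too many predictions guess the sign of their own noise.

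### 4.2 Building the Confidence Region

**Theorem 1.** Under Assumptions 1 and 2, for every $t>0$, the probability $\mathbb P(\theta_\star\notin\Theta^t)$ is at most

(a) $\exp(-2t^2/(nK))$ for any cross-fitted predictor;

(b) $n^{3/2}/(2t^2)$ for a monotone predictor;

(c) $\min\{n\sqrt K/t^2,\ 2n/t^{3/2}\}$ for a linear smoother;

(d) $\exp(-2(t-c_0\sqrt{nd})_+^2/n)$ for a leave-one-out M-estimator with an admissible loss, where $c_0$ is a universal constant.

Bound (d) also holds for in-sample predictions $\widehat Y_i=\tilde\theta^\top X_i$, where $\tilde\theta$ is any function of the whole sample.

Setting a bound equal to $\alpha$ gives a valid region. For example, $t=(2n/\alpha)^{2/3}$ is valid for every linear smoother, in every dimension.

**Remark 1.** RII allows a tolerance $b\le1/2$. Let $\delta_i$ be the smaller of the two probabilities in Assumption 2. Suppose only that $\delta_i\ge b$ for all $i$, or that the observations are i.i.d. with $\mathbb E\delta_i\ge b$. Then, for any $u>0$, Theorem 1 holds for the threshold $nb-u-t$ after adding $e^{-2u^2/n}$ to each bound.

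### 4.3 Sharpness of the Margin

**Theorem 2.** Fix $\alpha\in(0,1/2)$. There are $c_1,c_2,n_0>0$, depending only on $\alpha$, such that for all $n\ge n_0$, $2\le K\le n$ and $1\le d\le n$,
$$c_1\sqrt{n\nu}\le t_\alpha\le c_2\sqrt{n\nu},$$
where $\nu$ is given below and $\rho$ is any single non-quadratic admissible loss.

| Predictors | Folds | Dimension | $\nu$ |
|---|---|---|---|
| M-estimator with loss $\rho$ | $n$ | at most $d$ | $d$ |
| Least squares | $n$ | at most $d$ | $\min(d,n^{1/3})$ |
| All cross-fitted predictors | $K$ | any | $K$ |
| M-estimator with loss $\rho$ | $K$ | any | $K$ |
| Monotone predictors | $K$ | any | $\min(K,n^{1/2})$ |
| Linear smoothers, or least squares alone | $K$ | any | $\min(K^{1/2},n^{1/3})$ |

Taking $K=n$ gives a characterization of the squared loss.

**Corollary 1.** For $\alpha\in(0,1/2)$ and a leave-one-out M-estimator with an admissible loss, the following are equivalent.

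1. The loss is quadratic.
2. Some margin $t=o(n)$ is valid in all dimensions.
3. For some sequence $n^{1/3}\ll d\le n$, some margin $t=o(\sqrt{nd})$ is valid in all dimensions up to $d$.

## 5 Applications

### 5.1 Intervals for Coordinates

Only the predictions and the threshold have changed. The mixed integer program of RII therefore still gives simultaneous intervals for all coordinates.

If every $d$ inputs are linearly independent, $\Theta^t$ is bounded as soon as $n/2-t\ge d$. By Theorem 1(c), leave-one-out least squares achieves this with $n=2d+O_\alpha(d^{2/3})$, and each prediction uses $n-1$ observations. At the same sample size, the split method has only $O_\alpha(d^{2/3})$ observations left for training.

### 5.2 Testing Linearity

An empty region rejects the linear model. With a nonparametric linear smoother, Theorem 1(c) shows that rejecting when
$$\max_\theta\frac{C(\theta)}n<\frac12-\Big(\frac2\alpha\Big)^{2/3}n^{-1/3}$$
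has level $\alpha$. No condition on the bandwidth, the leverages or the stability of the smoother is needed, provided its tuning does not use the targets.

## 6 Worst-Case Examples

Three examples give the lower bounds of Theorem 2. In each, $\theta_\star=0$ and the inputs are deterministic. Limits are taken as $n\to\infty$.

**Least squares.** Split $[n]$ into $q$ runs of consecutive indices whose sizes differ by at most one. Let $X_i\in\mathbb R^q$ indicate the run of $i$, and let the noise be standard Gaussian.

**Proposition 1.** If $1\ll q\ll\min(K^{1/2},n^{1/3})$, cross-fitted least squares gives
$$C(\theta_\star)=\frac n2-\Big(\frac1\pi+o_{\mathbb P}(1)\Big)\sqrt{nq}.$$
In particular, the coverage of the binomial threshold tends to zero.

**Non-quadratic losses.** In the preceding example, removing a fold rarely changes the sign of a group mean. With more groups, some are nearly tied, and the held-out observations become decisive. The next design recovers the missing sign from a parity check.

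Let $q\ge2$. The parameter is $\theta=(c,\mu_1,\dots,\mu_q,z_1,\dots,z_{q-1})\in\mathbb R^{2q}$, and we abbreviate $z_0=z_q=\eta c$. The design has constants $A,p,\eta,\lambda>0$ and $\omega\in\{\pm1\}$. Each observation, or *row*, is specified by its linear form $\theta^\top X$ and its target. The variables $\sigma_i$ and $\xi$ are independent fair signs.

| Rows | $\theta^\top X$ | Target |
|---|---|---|
| Group $j\in[q]$, with $m$ rows | $\mu_j$ | $\sigma_i$ |
| One pin | $Ac$ | $A\xi$ |
| Link $j\in[q]$, one row for each $u,v\in\{\pm1\}$ | $pc+\omega(uz_{j-1}+v\lambda\mu_j+uvz_j)$ | $0$ |
| Anchors, omitted for the absolute loss | $2\mu_j$ for $j\in[q]$, and $z_j$ for $j\in[q-1]$ | $0$ |

At most $6q$ rows lie outside the groups. We call them *auxiliary*.

**Lemma 2.** Let $\rho$ be admissible and non-quadratic. The constants can be chosen so that the following holds for all values of the signs. Delete any set of group rows, let $S_j'$ be the sum of the remaining targets of group $j$, and take any minimizer of the remaining loss.

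1. If $S_j'\ne0$, then $\hat\mu_jS_j'>0$.
2. If exactly one of $S_1',\dots,S_q'$ is zero, then $\prod_{j=1}^q(\xi\hat\mu_j)>0$.

With a quadratic loss, the cross terms in a link cancel. With any other admissible loss, the link can be placed so that it favours a positive value of $z_{j-1}\mu_jz_j$ when $\xi=1$. Multiplying along the chain gives the parity.

**Proposition 2.** Let $\rho$ be admissible and non-quadratic, and let $K\to\infty$. Suppose that either

1. $n/K\to\infty$ and $q=\lfloor K/7\rfloor$, or
2. $n/K$ is bounded and $1\ll q\ll K$.

There are models of dimension $2q+1$ in which the cross-fitted M-estimator satisfies $\limsup\mathbb P(\theta_\star\in\Theta^t)\le1/2$ whenever $t=o(\sqrt{nq})$.

**Monotone predictors.** Here we use predictions of the form
$$\widehat Y_i=\max_{T\in\mathcal T:\ i\in T}\ \min_{j\in T\setminus\{i\}}Y_j,\tag{1}$$
where each set in the family $\mathcal T$ meets each fold at most once, and an empty maximum equals $-1$.

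**Proposition 3.** Let $X_i=1$, and let the noise consist of fair signs. If $1\ll q\ll\min(K,n^{1/2})$ and $t=o(\sqrt{nq})$, there are families $\mathcal T$ of $q$-element sets for which $\limsup\mathbb P(\theta_\star\in\Theta^t)\le1/2$.

## 7 Conclusion

RII can be cross-fitted, at a price that depends on how the predictor uses the targets. Linearity and monotonicity both limit this price. Convexity of the training problem does not: when the dimension is unrestricted, each non-quadratic admissible loss costs as much as an arbitrary algorithm.

These are worst-case statements. The parity design has high-leverage rows, and it says nothing against Huber regression on regular designs. Our constants are conservative: at $\alpha=0.1$, the margin $(2n/\alpha)^{2/3}$ is below $n/2$ only for $n>3200$. We have not compared the widths of split and cross-fitted regions. The joint dependence on $d$ and $K$ for $K<n$ remains open, as does the case of a loss with an estimated scale.

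## A Proofs

### A.1 Lemma 1 and Remark 1

**Proof.** Let $Q_i$ be the quantile function of $\varepsilon_i$ given $\mathbf X$. Take $V_i$ uniform on $(0,1/2)$ and fair signs $\sigma_i$, all independent of one another and of $\mathbf X$. Set $U_i=V_i$ if $\sigma_i=-1$, and $U_i=1-V_i$ otherwise. By Assumption 1 we may take $\varepsilon_i=Q_i(U_i)$. Let $\mathcal G$ be generated by $\mathbf X$ and the $V_i$. Given $\mathcal G$, the target $Y_i$ is nondecreasing in $\sigma_i$.

Suppose both probabilities in Assumption 2 are at least $\delta_i$. Then $U_i<\delta_i$ implies $\varepsilon_i\le0$, and $1-U_i<\delta_i$ implies $\varepsilon_i\ge0$. Hence $\theta_\star^\top X_i\in I_i$ in each of two cases: when $\sigma_if_i=-1$ and $V_i<\delta_i$, and when $\sigma_if_i=1$ and $1-V_i<\delta_i$. This gives
$$C(\theta_\star)\ge\sum_{i=1}^n\beta_i-\frac12\sum_{i\in J}\sigma_if_i,$$
where
$$\beta_i=\tfrac12\big(\mathbf 1\{V_i<\delta_i\}+\mathbf 1\{1-V_i<\delta_i\}\big),\qquad J=\{i:V_i<\delta_i\le1-V_i\}.$$
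Taking $\delta_i=1/2$ proves the lemma.

In the setting of Remark 1, $\beta_i\in[0,1]$ and $\mathbb E[\beta_i\mid\mathbf X]=\delta_i$. Hoeffding's inequality gives $\mathbb P(\sum\beta_i<nb-u)\le e^{-2u^2/n}$. We apply it conditionally on $\mathbf X$ in the first case and unconditionally in the second. The set $J$ is $\mathcal G$-measurable, and the next proof allows any such set. ∎

### A.2 Theorem 1

**Proof.** Condition on $\mathcal G$, fix $J\subseteq[n]$, and put $W=\sum_{i\in J}\sigma_if_i$. It suffices to bound $\mathbb P(W>2t)$. Each $f_i$ is a function of the signs outside the fold of $i$.

**(a)** Suppose fold $a$ contains $n_a>0$ elements of $J$. Its contribution $W_a$ is distributed as a sum of $n_a$ independent fair signs. Put $M=\sum_a\sqrt{n_a}\le\sqrt{nK}$ and $\pi_a=\sqrt{n_a}/M$. By convexity,
$$\mathbb Ee^{sW}\le\sum_a\pi_a\,\mathbb Ee^{sW_a/\pi_a}\le e^{s^2M^2/2}.$$
Chernoff's bound gives (a).

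**(b)** We use the Fourier expansion $g=\sum_S\hat g(S)\prod_{j\in S}\sigma_j$ (O'Donnell, 2014). Let $\kappa(S)\le|S|$ be the number of folds that meet $S$. If each real function $g_i$ ignores the fold of $i$, then
$$\mathbb E\Big(\sum_{i\in J}\sigma_ig_i\Big)^2\le\sum_{i\in J}\sum_S(1+\kappa(S))\,\hat g_i(S)^2.\tag{2}$$
Indeed, the coefficient of the sum at $T$ is $\sum_{i\in T\cap J}\hat g_i(T\setminus\{i\})$. A term can be nonzero only if $i$ is the sole element of $T$ in its fold. There are at most $\kappa(T)$ such terms, and each has $\kappa(T)=1+\kappa(T\setminus\{i\})$. Cauchy–Schwarz and Parseval give (2).

If a $\{\pm1\}$-valued function $f$ of $m$ signs is monotone in each of them, in a fixed direction for each, then
$$\sum_S|S|\hat f(S)^2=\sum_j\mathbb P(\text{flipping sign }j\text{ changes }f)=\sum_j|\hat f(\{j\})|\le\sqrt m.\tag{3}$$
For a monotone predictor, (2) and (3) give $\mathbb EW^2\le n(1+\sqrt n)\le2n^{3/2}$. Markov's inequality gives (b).

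**(c)** Each $f_i$ is now the sign of an affine function of $\sigma$. Let $f$ be such a function. Partition the coordinates into $m$ possibly empty blocks, and let $\kappa'(S)$ count the blocks that meet $S$. Following Peres (2004), we claim that
$$\sum_S\kappa'(S)\hat f(S)^2\le2\sqrt m.\tag{4}$$
The left side equals $2\sum_l\mathbb P(\text{resampling block }l\text{ changes }f)$. Draw two independent copies of each block, and select one copy with an additional fair sign. Given the copies, $f$ is the sign of an affine function of the $m$ selectors. Flipping a selector has the same law as resampling its block, so (3) proves (4).

With the folds as blocks, (2) and (4) give $\mathbb EW^2\le n(1+2\sqrt K)\le3n\sqrt K$. This proves the first bound in (c).

The second bound is trivial for $t<1$. Otherwise let $m=\lceil2t\rceil$ and $r=1-1/m$. Assign the coordinates independently and uniformly to $m$ blocks. Since $\mathbb E\kappa'(S)=m(1-r^{|S|})$, averaging (4) gives
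$$\sum_S(1-r^{|S|})\hat f_i(S)^2\le2/\sqrt m.\tag{5}$$

Define $g_i$ by $\hat g_i(S)=r^{|S|}\hat f_i(S)$. It is an average of values of $f_i$, so $|g_i|\le1$. By (5),
$$\mathbb E|f_i-g_i|=1-\mathbb Ef_ig_i\le2/\sqrt m.$$
Write $W=U+V$ with $U=\sum_{i\in J}\sigma_ig_i$. As $\mathbb EV=0$, we have $\mathbb EV_+\le n/\sqrt m$. The inequality $jr^j\le(m-1)(1-r^j)$, together with (2) and (5), gives $\mathbb EU^2\le n(1+2\sqrt{m-1})$.

Finally, $x^2+2(1-x)\ge1$ implies $\mathbf 1\{W>2t\}\le U^2/(4t^2)+V_+/t$. Therefore
$$\mathbb P(W>2t)\le\frac{n(1+2\sqrt{2t})}{4t^2}+\frac{n}{t\sqrt{2t}}\le\frac{2n}{t^{3/2}}.$$

**(d)** For in-sample predictions,
$$W\le Z:=\sup_{v\in\mathbb R^d}\sum_{i\in J}\sigma_i\operatorname{sgn}(v^\top X_i).$$
For a binary class of VC dimension $d$, the expected supremum of such a sum over at most $n$ points is at most a universal constant times $\sqrt{nd}$ (Boucheron et al., 2005, Section 3). Thus $\mathbb EZ\le2c_0\sqrt{nd}$. The bounded differences inequality gives $\mathbb P(Z>\mathbb EZ+2u)\le e^{-2u^2/n}$, which proves the in-sample claim.

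Now let $\tilde\theta$ minimize the loss on the whole sample. Suppose the leave-one-out interval $I_i$ misses $\theta_\star^\top X_i$, say with both endpoints above it. We claim that $\tilde\theta^\top X_i>\theta_\star^\top X_i$.

Otherwise, move $\tilde\theta$ slightly towards the minimizer computed without $i$. By convexity, the total loss of the other rows does not increase. The fitted value at $i$ moves up towards $Y_i$, so its loss strictly decreases. This is a contradiction. Hence the in-sample interval also misses, and the leave-one-out count is at least the in-sample count. ∎

### A.3 Proposition 1

**Proof.** Almost surely $C(0)=(n-W)/2$, with $W=\sum_i\operatorname{sgn}(\varepsilon_i)\operatorname{sgn}(\widehat Y_i)$.

Consider one run of size $m$. Its intersection with fold $a$ has size $r_a\le r=\lceil m/K\rceil$, and eventually $r\le m/2$. Let $G_a$ and $S_a$ be the sums of the noise and of its signs over this intersection. Put $G=\sum_aG_a$ and $S=\sum_aS_a$. The run contributes $\sum_aS_a\operatorname{sgn}(G-G_a)$ to $W$.

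Choose $L\to\infty$ so slowly that $qL\sqrt{1/K+2q/n}\to0$. We have $\mathbb P(|G|\le L\sqrt r)\le L\sqrt{r/m}$. Thus, with probability tending to one, every run satisfies $|G|>L\sqrt r$.

If $G-G_a$ and $G$ have opposite signs, then $|G_a|=|G|+|G-G_a|$. On the preceding event, the contribution of the run therefore differs from $S\operatorname{sgn}(G)$ by at most
$$R=\frac{2}{L\sqrt r}\sum_a|S_a|\,|G_a|\,\mathbf 1\{|G-G_a|\le|G_a|\}.$$
The variable $G-G_a$ is independent of $(S_a,G_a)$ and has density at most $m^{-1/2}$. Also $\mathbb E|S_a|G_a^2\le\sqrt3\,r_a^{3/2}$ by Cauchy–Schwarz. Hence $\mathbb ER\le7\sqrt m/L$, and these errors sum to $o_{\mathbb P}(\sqrt{nq})$.

The variables $S\operatorname{sgn}(G)$ are independent across runs. Each has variance at most $m$ and mean
$$\frac{2m}{\pi}\arcsin(m^{-1/2})\sim\frac2\pi\sqrt m.$$
Chebyshev's inequality gives $W/\sqrt{nq}\to2/\pi$ in probability. ∎

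### A.4 Lemma 2

**Proof.** Negating all targets negates all minimizers, so assume $\xi=1$.

**Step 1: fixing $c$.** It suffices to prove the conclusions for minimizers under the constraint $c=1$. To see this, fix the other constants and let $A\to\infty$.

Comparison with a fixed point having $c=1$ bounds the minimum loss uniformly in $A$. Since $\rho$ is coercive, $\hat c=1+O(1/A)$. The link rows have full column rank, so the minimizers stay bounded. Every limit point minimizes the constrained problem. The conclusions are strict inequalities, and there are finitely many sign patterns and deleted sets. They therefore hold for all minimizers once $A$ is large.

Steps 2 to 5 treat differentiable losses. Step 6 treats the absolute loss.

**Step 2: the link function.** There is $p>0$ such that $\psi$ is convex or concave near $p$ and is affine on no neighbourhood of $p$. If $\psi''\ne0$ at some positive point where $\rho$ is $C^3$, take that point. Otherwise $\psi$ is odd, continuous, piecewise affine and not linear, and we take a positive corner.

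Set $\omega=1$ in the concave case and $\omega=-1$ in the convex case. Put $\phi(w)=\rho(p+\omega w)$. For some $\eta>0$, the derivative $\phi'$ is concave on $[-3\eta,3\eta]$ and is affine on no neighbourhood of zero.

The function $H(w)=\phi'(w)+\phi'(-w)$ is even and concave on this interval. Equality $H(w)=H(0)$ with $w>0$ would make $\phi'$ affine on $[-w,w]$. Hence $H$ is strictly decreasing on $[0,3\eta]$.

Link $j$ contributes $\Phi(z_{j-1},\lambda\mu_j,z_j)$, where
$$\Phi(x,y,z)=\sum_{u,v=\pm1}\phi(ux+vy+uvz).$$
This function is symmetric in its arguments and is unchanged when two of them are negated. For $y,z\in[0,\eta]$,
$$\partial_x\Phi(0,y,z)=H(y+z)-H(y-z)\le0,\quad\text{strictly if }yz>0.\tag{6}$$
Moreover,
$$\Phi(x,y,z)<\Phi(-x,y,z)\qquad\text{for }x,y,z\in(0,\eta].\tag{7}$$
Indeed, $\Phi(x,y,z)-\Phi(-x,y,z)$ vanishes at $x=0$, and its derivative in $x$ is
$$H(x+y+z)+H(x-y-z)-H(x+y-z)-H(x-y+z).$$
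This is continuous, nonpositive by concavity, and negative at $x=0$.

Choose $0<\lambda\le\eta$ with $4\lambda\psi(p+3\eta)<\psi(1)$. The constrained objective is
$$\sum_{j=1}^q\ell_j(\mu_j)+\sum_{j=1}^{q-1}\rho(z_j)+\sum_{j=1}^q\Phi(z_{j-1},\lambda\mu_j,z_j),$$
where $z_0=z_q=\eta$ and $\ell_j(\mu)=\rho(2\mu)+\sum_i\rho(\sigma_i-\mu)$, summed over the remaining rows of group $j$. Fix any minimizer $(\mu,z)$.

**Step 3: all arguments of $\Phi$ lie in $[-\eta,\eta]$.** Write
$$\Phi(x,y,z)=\sum_{v=\pm1}\big[\phi(vy+(x+vz))+\phi(vy-(x+vz))\big].$$
For fixed $y$, each bracket is an even convex function of $x+vz$. Clipping to $[-\eta,\eta]$ is odd and 1-Lipschitz, so clipping both $x$ and $z$ cannot increase $\Phi$.

Clipping all the $z_j$ therefore increases no link. It strictly decreases the anchor of any coordinate that moves. Hence $|z_j|\le\eta$ for all $j$.

By the symmetry of $\Phi$, clipping $\lambda\mu_j$ to $[-\eta,\eta]$ now cannot increase its link. Since $\eta/\lambda\ge1$, it strictly decreases $\ell_j$ if $\mu_j$ moves. Hence $|\lambda\mu_j|\le\eta$.

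**Step 4: the first conclusion.** Suppose $S_j'\ge1$ and $\mu_j\le0$. Then
$$\ell_j'(\mu_j)\le\ell_j'(0)=-S_j'\psi(1)\le-\psi(1).$$
The derivative of the link in $\mu_j$ has absolute value at most $4\lambda\psi(p+3\eta)<\psi(1)$. This contradicts minimality. The case $S_j'\le-1$ is symmetric.

**Step 5: the second conclusion.** Suppose only $S_a'$ vanishes. Then $\ell_a$ is even, and $\mu_j\ne0$ for $j\ne a$. Put $s_j=\operatorname{sgn}(\mu_j)$ for $j\ne a$, and $s_a=\prod_{j\ne a}s_j$. Let $\zeta_j=s_1\cdots s_j$, so that $\zeta_0=\zeta_q=1$ and $\zeta_{j-1}s_j\zeta_j=1$.

Replace each $z_j$ by $\zeta_j|z_j|$, and replace $\mu_a$ by $s_a|\mu_a|$. Only the link terms can change, and link $j$ becomes $\Phi(|z_{j-1}|,\lambda|\mu_j|,|z_j|)$. By (7), it strictly decreases if $z_{j-1}\mu_jz_j<0$. Otherwise it is unchanged. So none of these products was negative, and the new point is also a minimizer.

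We next show that no coordinate vanishes. If one of $z_1,\dots,z_{a-1}$ is zero, let $z_j$ be the first. At the new point, move it in the direction $\zeta_j$. By (6), link $j$ has a negative derivative, because $z_{j-1}\mu_j\ne0$. Link $j+1$ has a nonpositive derivative, and the anchor has derivative zero. This contradicts minimality.

The same argument from the other end shows that $z_{q-1},\dots,z_a$ are nonzero. If $\mu_a=0$, moving it in the direction $s_a$ gives a negative derivative, by (6) and $\ell_a'(0)=0$. So $\mu_a\ne0$ as well.

All the products $z_{j-1}\mu_jz_j$ at the original minimizer are therefore positive. Multiplying them gives $\prod_j\mu_j>0$.

**Step 6: the absolute loss.** Take $p=\eta=\lambda=1/5$ and $\omega=1$, and write $x_j=5z_j$. Then $x_0=x_q=1$, and link $j$ equals
$$\frac15\sum_{u,v}|1+ux_{j-1}+v\mu_j+uvx_j|.$$
It is $4/5$-Lipschitz in $\mu_j$. If $S_j'\ne0$, the loss of group $j$ exceeds its minimum by at least $|\mu_j-\operatorname{sgn}S_j'|$. Hence $\mu_j=\operatorname{sgn}S_j'$, which is the first conclusion.

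The four expressions inside the absolute values sum to $4$. A link is thus at least $4/5$, with equality exactly when all four are nonnegative. If two of $x_{j-1},\mu_j,x_j$ lie in $\{\pm1\}$, equality holds exactly when the third is their product.

If only $S_a'$ vanishes, the loss of group $a$ is minimal throughout $[-1,1]$. All terms can therefore be minimized simultaneously. Propagating the equality condition from both ends forces $\mu_a=\prod_{j\ne a}\mu_j$. ∎

### A.5 Proposition 2

**Proof.** We first describe *filler* rows, which work for every admissible loss. Add a parameter $\gamma$ and two pins in different folds. The pins have forms $A_1\gamma,A_2\gamma$ and targets $A_1\xi_1,A_2\xi_2$, for new fair signs $\xi_1,\xi_2$. Each filler row has form $\gamma$ and an independent fair sign as its target.

Choose $A_2$ large, and then $A_1$ larger. As in Step 1 above, every minimizer has $\hat\gamma$ within $1/2$ of $\xi_1$ when the first pin is present, and within $1/2$ of $\xi_2$ otherwise. Hence $n'$ filler rows contribute a $\operatorname{Bin}(n',1/2)$ variable to $C(0)$. The objective separates, so they do not affect the other parameters.

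We now place the parity design in the folds.

- In case 1, let $m$ be the largest odd integer at most $n/K$. Put group $j$ inside fold $j$. Put the auxiliary rows and the two new pins in the other folds.
- In case 2, let $m$ be the largest odd integer with $q(m+6)+2\le K$. Give each group row, auxiliary row and new pin a separate fold.

Complete the sample with filler rows. In both cases $q,m\to\infty$ and $qm\asymp n$. A fold that meets a group contains no auxiliary row and meets no other group.

Let $S_j$ be the sum of all targets in group $j$. It is odd, hence nonzero. The variable
$$\chi=\prod_{j=1}^q(\xi\operatorname{sgn}S_j)$$
is a fair sign. Suppose $\chi=1$, and remove the fold of a row $i$ in group $a$.

The remaining sum $S_a'$ is $0$ in case 1 and $S_a-\sigma_i$ in case 2. It is therefore zero or has the sign of $S_a$. If it is nonzero, the first conclusion of Lemma 2 gives $\hat\mu_aS_a>0$. If it is zero, the two conclusions together with $\chi=1$ give the same inequality.

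Thus every prediction in group $a$ has strictly the sign of $S_a$. Exactly $(m-|S_a|)/2$ intervals of that group contain zero. On $\{\chi=1\}$, we obtain
$$C(0)=\frac n2-\frac12\sum_{j=1}^q|S_j|+O(q)+O_{\mathbb P}(\sqrt n).$$
By Chebyshev's inequality, $\sum_j|S_j|/(q\sqrt m)\to\sqrt{2/\pi}$ in probability. Finally, $q\sqrt m\asymp\sqrt{nq}$ dominates $q$, $\sqrt n$ and $t$. So $\mathbb P(C(0)<n/2-t)\ge1/2-o(1)$. ∎

### A.6 Proposition 3

**Proof.** Form $q$ disjoint unions of $\lfloor K/q\rfloor$ folds. From each, keep a *layer* of $s=\lfloor K/q\rfloor\lfloor n/K\rfloor$ indices. Then $n/(4q)\le s\le n/q$ and $q/s\to0$.

A *transversal* contains one index from each layer. Include each transversal in $\mathcal T$ with an independent Poisson multiplicity of mean $s(2/s)^q$. We prove the bound for this random family. Some realization then does at least as well.

The targets are the fair signs $\sigma_i$. With $F_i=\mathbf 1\{\widehat Y_i=1\}$ in (1),
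$$C(0)=\frac{n-W}2,\qquad W=2\sum_i\sigma_iF_i-\sum_i\sigma_i.$$
Let $S_a$ be the sum of the signs in layer $a$, and let $P_a=(s+S_a)/2$ count its positive signs. Given $\sigma$, the number $N$ of entirely positive members of $\mathcal T$, counted with multiplicity, is Poisson with mean
$$\Lambda=s\prod_a(1+S_a/s).$$
The ratio $\Lambda/s$ has mean $1$ and variance $(1+1/s)^q-1\to0$. By Chebyshev's inequality, with probability tending to one,
$$s/2\le\Lambda\le2s,\qquad \max_a|S_a|\le s/2,\qquad N\le3s.$$
We work on this event, where $\Lambda/P_a\le8$.

Condition on $\sigma$ and $N$. A positive index has $F_i=1$ exactly when one of $N$ independent uniform positive transversals contains it. These indicators are negatively correlated within a layer and independent across layers.

A negative index $i$ in layer $a$ has $F_i=1$ exactly when it is the only negative index of some member of $\mathcal T$. These events have probability $1-e^{-\Lambda/P_a}$. They involve disjoint collections of transversals, so they are independent of one another and of the positive indices.

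The conditional variance of $\sum_i\sigma_iF_i$ is thus at most $n$. Consequently,
$$\sum_i\sigma_iF_i=\Gamma(N)-\sum_a(s-P_a)(1-e^{-\Lambda/P_a})+O_{\mathbb P}(\sqrt n),$$
where $\Gamma(x)=\sum_aP_a\big(1-(1-1/P_a)^x\big)$.

We have the two estimates
$$\big|(1-1/P_a)^\Lambda-e^{-\Lambda/P_a}\big|\le\frac{\Lambda}{P_a^2},\qquad \big|e^{-\Lambda/P_a}-e^{-2\Lambda/s}\big|\le\frac{8|S_a|}s.$$
Since $2P_a-s=S_a$, they give
$$\Big|\Gamma(\Lambda)-\sum_a(s-P_a)(1-e^{-\Lambda/P_a})\Big|\le\Big|\sum_aS_a\Big|+\frac8s\sum_aS_a^2+8q=O_{\mathbb P}(\sqrt n).$$
Hence $W=2(\Gamma(N)-\Gamma(\Lambda))+O_{\mathbb P}(\sqrt n)$.

For large $n$ and $0\le x\le3s$,
$$\Gamma'(x)\ge\sum_a(1-1/P_a)^x\ge e^{-24}q.$$
Also, $(N-\Lambda)/\sqrt\Lambda$ converges in law to a standard Gaussian. As $q\sqrt\Lambda\asymp\sqrt{nq}$ dominates both $\sqrt n$ and $t$, we conclude that $\liminf\mathbb P(W>2t)\ge1/2$. ∎

### A.7 Theorem 2

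**Proof.** The upper bounds follow by taking the smallest applicable margin from Theorem 1.

Suppose a lower bound fails. Then there is a sequence $n\to\infty$, with choices of $K$, $d$ and the loss, and with valid margins $t=o(\sqrt{n\nu})$. The loss may vary along this sequence, because the probability estimates in A.5 do not depend on it. Pass to a subsequence on which each of $\nu$ and $n/K$ is either bounded or tends to infinity.

If $\nu$ is bounded, then $t=o(\sqrt n)$. Use the one-dimensional model of A.5 with only the filler rows and their two pins. Every class in the table contains an M-estimator with an admissible loss. For this estimator, $C(0)$ differs from a $\operatorname{Bin}(n-2,1/2)$ variable by at most $2$, so coverage tends to $1/2$.

If $\nu\to\infty$, choose integers $q$ with $1+t^2/n\ll q\ll\nu$. Then $t=o(\sqrt{nq})$, and $2q+1\le d$ eventually in the first two rows of the table.

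- For least squares and linear smoothers, apply Proposition 1.
- For monotone predictors, apply Proposition 3.
- For non-quadratic losses, apply case 2 of Proposition 2 if $n/K$ is bounded. Otherwise apply case 1 with $q=\lfloor K/7\rfloor$. This also covers the class of all cross-fitted predictors.

In every case the limiting coverage is at most $1/2<1-\alpha$, which contradicts the validity of $t$. ∎
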